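# Disentangling chaotic decision boundaries in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

A random deep tanh network in the chaotic phase folds a flat boundary in its last layer into an exponentially tangled boundary in input space. We prove that an observer who sees only this boundary can undo the folding efficiently. Consider networks of width $N$ and depth up to a fixed power of $N$, with Gaussian weights stored to $O(\log N)$ bits. We give a polynomial time algorithm that asks for class labels, one bit per input, and recovers every weight and bias exactly, up to the symmetries of the network. The result holds throughout the chaotic phase, and chaos is what makes the algorithm work. Deeper neurons vary faster than earlier ones, so high derivatives of the Gauss map of the boundary isolate the neurons of the last layer one at a time.

## 1 Introduction

Depth lets a small network draw a very complicated decision boundary. Poole, Lahiri, Raghu, Sohl-Dickstein and Ganguli [1] showed that no special design is needed for this. When random sigmoidal layers are chaotic, they stretch curves exponentially with depth, and in simulations the boundary acquires exponentially large principal curvatures. Run forwards, the same layers *disentangle* the boundary by mapping it into a hyperplane.

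This shows that a disentangling map exists. Can it be found from the boundary alone? There is reason for doubt. Random deep networks with sign activations become exponentially hard with depth for statistical query algorithms, and it has been asked whether they are cryptographically hard [2].

Earlier positive results leave the question open. Fefferman [3] used complex singularities to prove that a generic deep tanh network is determined by its real valued output (see also [4]), but this gives no efficient algorithm. Fiedler et al. [5] recover the gradients of hidden neurons from Hessians and complete the reconstruction empirically. The approximation scheme for random networks in [6] has an exponent that grows with depth and accuracy. For ReLU networks, polynomial time query algorithms are known for one and two hidden layers [7, 8], and there are extraction methods for deeper networks [9, 10], even from labels [11]. These methods locate the kinks of individual neurons, and a sigmoidal network has no kinks.

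Here we show that the disentangling map of a chaotic network can be computed exactly, in polynomial time, from labels alone. The depth may be far larger than $\log N$, so the total stretch may exceed every polynomial. We know of no published polynomial time guarantee for deep sigmoidal networks in this regime, even when real valued outputs are available.

Several ingredients come from earlier work. Poles are used to identify neurons in [3], and neuron gradients in [5]. Local near linearity of random networks underlies the theory of their adversarial examples [12]. Waiting for an unusually well aligned random direction is a device from tensor decomposition [13]. Our Jacobian norm bound uses a block splitting argument as in [14], and we measure normals as one learns a halfspace [15].

## 2 A chaotic classifier can be recovered from its labels

Consider a network with input $x^0\in\mathbb R^N$, with $D$ hidden layers of width $N$, and with a single neuron in layer $D+1$:
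$$h^l=W^lx^{l-1}+b^l,\qquad x^l=\phi(h^l),\qquad \phi=\tanh .$$
The label of an input is $\operatorname{sgn}h^{D+1}$. Weights and biases are independent centered Gaussians with variances $\sigma_w^2/N$ and $\sigma_b^2$, rounded to the nearest multiple of $N^{-p}$.

Following [1], let $q^*>0$ be the fixed point of the length map $\mathcal V(q)=\sigma_w^2\,\mathbb E\,\phi(\sqrt q z)^2+\sigma_b^2$, where $z$ is standard Gaussian. The chaotic phase is the region where
$$\chi_1=\sigma_w^2\,\mathbb E\,\phi'(\sqrt{q^*}z)^2>1 .$$
Three operations leave all labels unchanged: permuting a hidden layer, flipping the sign of a hidden neuron, and multiplying the output by a positive number.

**Theorem 1.** *Fix rational $(\sigma_w,\sigma_b)$ in the chaotic phase and an integer $p\ge10$. There is a randomized algorithm which, given $N$ and $1\le D\le N^{1/300}$, queries the labels of inputs of its choice and uses $N^{O(1)}$ queries and bit operations. With probability $1-o(1)$ over the network and the algorithm, it returns all weights and biases exactly, up to these three symmetries.*

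The remaining sections build the algorithm. All lemmas are proved in the Supplementary Material (SM).

Throughout, $N$ is large and $C,c$ are positive constants. We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for operator norm, and $\hat a=a/|a|$. Dot products of complex vectors are bilinear. An event has *overwhelming* probability if it fails with probability at most $N^{-A}$ for every fixed $A$. Set
$$\lambda=\sqrt{\chi_1},\quad \ell_l=\sigma_w\lambda^{l-1},\quad L=D^2\log N,\quad \vartheta=\frac{L\log N}{\sqrt N},\quad S=N^{1/20},\quad J=\lfloor N^{1/50}\rfloor .$$

Standard Gaussian estimates give the following facts with probability $1-o(1)$, and we use them freely. We have $\|W^l\|\le3\sigma_w$. The square matrices satisfy $\|(W^l)^{-1}\|\le N^3$ and have columns of length $\sigma_w+o(1)$. Every weight has modulus between $N^{-5}$ and $N^{-1/2}\log N$, and every bias has modulus at most $\log N$.

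## 3 Neurons can be moved one at a time

For a neuron $\nu$ in layer $l(\nu)$, let $a_\nu$ be the gradient of $h_\nu$ with respect to the input. Let $\sigma_x^2=(q^*-\sigma_b^2)/\sigma_w^2$.

**Lemma 1.** *Let $x\sim\mathcal N(0,\sigma_x^2I)$ be independent of the network. With overwhelming probability, at $x$,*

- *(G1) $\|\partial h^l/\partial x^j\|\le L\lambda^{l-j}$ for $0\le j<l$;*
- *(G2) $|\partial h_\nu/\partial x_\mu|\le\vartheta\lambda^{l(\nu)-l(\mu)}$ for $l(\mu)<l(\nu)$;*
- *(G3) $|h_\nu|\le\log N$, $\ |a_\nu|=(1+o(1))\ell_{l(\nu)}$, and $|\hat a_\mu\cdot\hat a_\nu|\le\vartheta$ for $\mu\ne\nu$.*

We call such inputs *typical*. To work *at level $m$* means to measure input lengths in units of $1/\ell_m$. Neurons of layer $m$ then have gradients of length about $1$, and earlier neurons have gradients of length at most about $1/\lambda$. At level $m\le D$ we also choose one neuron of layer $m+1$ and call its preactivation $\lambda f$. We write
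$$f=\beta_0+\sum_i\beta_ix_i^m,\qquad R_I=f-\sum_{i\in I}\beta_ix^m_i ,$$
where $I$ is a set of neurons of layer $m$. At level $D$, the decision boundary is $\{f=0\}$.

The next lemma says that a few neurons can be driven far into their nonlinear range while the rest of the network barely notices. Recall that the poles of $\phi$ are the odd multiples of $\mathrm i\pi/2$.

**Lemma 2.** *Work at level $m$. Fix $\kappa>0$, let $y$ be typical, and let $|I|\le2J$. Let $u\in\mathbb C^N$ have $|u|\le3S$. Suppose that $h_\nu(y)+a_\nu\cdot u$ is at distance at least $\kappa$ from the poles, for every $\nu\notin I$ in layers up to $m$.*

*Then $R_I$ and all $h_\nu$ in layers up to $m$ are holomorphic near $y+u$. At $y+u$ they differ from their linearizations about $y$ by at most $N^{-1/3}$, and their gradients differ from those at $y$ by at most $N^{-1/3}$.*

*The same holds for complex $y$, provided that $|\operatorname{Im}h_\nu(y)|\le1$ for these $\nu\notin I$, and that (G1) and (G2) hold at $y$ with $R_I$ in the role of layer $m+1$.*

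A *transversal* at a typical $x$ is a real unit vector $n$ within $N^{-1/4}$ of the direction of $\nabla f(x)$. By Lemma 2, for real $y$ within $S/10$ of $x$, the function $s\mapsto f(y+sn)$ has slope $1+o(1)$ on $[-S,S]$ and exactly one zero there. At level $D$, labels determine this zero and the unit normal at it to accuracy $\xi$, in time polynomial in $N$ and $\log(1/\xi)$ (SM, A.3). That normal is a transversal at every typical point within distance $1$ of $x$. So we can carry a transversal along a chain of nearby typical points without accumulating error.

## 4 The Gauss map of the boundary singles out neurons

Take a curve $y(z)$ and slide it onto the boundary along $n$. In an affine chart, the Gauss map along the resulting curve is
$$G(z)=\frac{\nabla f}{n\cdot\nabla f}\big(y(z)+s(z)n\big),\qquad\text{where } f\big(y(z)+s(z)n\big)=0 .$$
At levels $m<D$ we will have access to the values of $f$, and there we simply put $G(z)=\nabla f(y(z))$.

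Let $k=\lceil C_0\log N\rceil$, with $C_0$ a large constant. Of the two Taylor coefficients of $G$ at $0$ of orders $k$ and $k+1$, take the longer vector. We call its length the *score* of the curve, and its direction the *guess*. If one neuron reaches a pole well before all others, it dominates both.

**Lemma 3.** *Let $y(z)$ be holomorphic on $|z|\le4$ and real for real $z$. Let $i$ be a neuron of layer $m$, put $R=R_{\{i\}}$, and assume $|R(y(z))|\le S/10$. Suppose that at all points $y(z)+sn$ with $|z|\le 4$ and $|s|\le S$, the functions $h_i$ and $R$ are holomorphic and*
$$|h_i-z|\le\epsilon,\qquad|\nabla h_i-a|\le\epsilon',\qquad|\nabla R-n|\le\tfrac14 .$$
*Here $a$ is real, $\frac12\le|a|\le2$, and $\epsilon,\epsilon'$ are below a small absolute constant. Then the score is at least $N^{-7}(\pi/2+\epsilon)^{-k}$, and the guess is within $C(\epsilon'+1/S)$ of $\pm\hat a$.*

This gives a test that checks a proposed direction and also sharpens it. Fix a small constant $\kappa$. At a typical $x$, take a real unit vector $v$ and an offset $|t|\le2\log N$. We *accept* the line $y(z)=x+(t+z)v$ if its score is at least $[\frac\pi2(1+\frac\kappa2)]^{-k}$.

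**Lemma 4.** *(a) If the line is accepted, there is a neuron $i$ of layer $m$ with $|a_i\cdot v|\ge1-2\kappa$ and $|h_i(x)+t\,a_i\cdot v|\le1$, and the guess is within $N^{-1/21}$ of $\pm\hat a_i$.*

*(b) The line is accepted if some neuron $i$ of layer $m$ has $|a_i\cdot v|\ge1-\kappa/20$ and $|h_i(x)+t\,a_i\cdot v|\le\kappa/10$.*

To obtain directions worth testing, we propagate random circles. Draw a base point $x_*\sim\mathcal N(0,\sigma_x^2I)$ once. A *probe* at level $m$ is an arc
$$x(\theta)=x_*\cos\frac{\theta}{\sigma_x\ell_m}+g\sin\frac{\theta}{\sigma_x\ell_m},\qquad|\theta|\le\delta,$$
where $g$ is an independent copy of $x_*$. Its *grid points* are those with $\theta\in N^{-2}\mathbb Z$. Each has the same law as $x_*$, and consecutive ones are $O(N^{-3/2})$ apart at level $m$.

Along a probe, a neuron of layer $m$ has a roughly standard Gaussian velocity. We wait for a probe on which this velocity is as large as $\Lambda=K\sqrt{\log N}$.

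**Lemma 5.** *Let $\delta$ be a small constant and then $K$ a large one. With probability $1-o(1)$ over the network and $x_*$, the following holds for every $m\le D+1$, every neuron $i$ of layer $m$, and every choice of $f$. With probability at least $N^{-K^2}$ over $g$:*

- *$h_i$ changes sign between two consecutive grid points, and $h_i=o(1)$ at one of them, $x(\theta_0)$;*
- *if $m\le D$, the curve $y(z)=x(\theta_0+z/\Lambda)$ satisfies the hypotheses of Lemma 3 for every transversal at $x(\theta_0)$, with $a=a_i(x(\theta_0))$ and $\epsilon,\epsilon'\le C\delta$.*

*Here $C$ does not depend on $\delta$ or $K$.*

The *search* at level $m$ draws $N^{K^2+1}$ probes. At each grid point it computes the guess $v$ for the curve $x(\theta_0+z/\Lambda)$, and tests $v$ with $t=0$. We choose $\delta$ small compared with $\kappa$. By Lemmas 3–5, every accepted test yields the gradient direction of a neuron of layer $m$, and with probability $1-o(1)$ every neuron of that layer occurs.

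## 5 Saturated neurons turn labels into activities

A *frame* at a typical $x$ consists of a transversal at level $D$ and, for each neuron $i$ of layer $D$, a unit vector $v_i$ within $N^{-1/21}$ of $\pm\hat a_i$. By the sign symmetry we may take all $\beta_i>0$ in this layer.

A frame lets us use the boundary as a balance. Moving along $\pm v_i$ saturates neuron $i$, so that it contributes almost exactly $\pm\beta_i$ to $f$. Flipping a saturated neuron shifts the boundary. Flipping the same neuron under many different loads calibrates these shifts.

**Lemma 6.** *Given a frame at a typical $x$, and a real $x'$ within distance $1$ of $x$ at level $D$, we can compute $x^D(x')$ to within $e^{-J}$ from labels, in polynomial time. We can also compute the output weights and bias exactly, up to a common positive factor.*

## 6 The layers can be peeled off from the output

Once the upper layers are known, we can invert them to read an earlier layer. There is an obstacle: a unit step at level $m$ has length $\lambda^{D-m}$ at level $D$, and it changes the frame completely. However, the known layers let us predict the new frame.

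**Lemma 7.** *Let $0\le m<D$, and suppose that the layers above $m+1$ are known. From a frame at a typical $x$, we can compute $Y=h^{m+1}$ and $\nabla Y$ to within $\exp(-D\log^3N)$, at any real point within distance $c$ of $x$ at level $m$. We can also compute a frame at any typical point in this ball. Both take polynomial time.*

**Lemma 8.** *Let $1\le m<D$. Suppose that $Y$ is available as in Lemma 7 near each grid point, and that the search at level $m$ has found every neuron. Then $W^{m+1}$ and $b^{m+1}$ can be computed exactly in polynomial time, up to the order and signs of the neurons of layer $m$.*

**Proof of Theorem 1.** There are polynomially many grid points, all drawn independently of the network. By Lemma 1 they are all typical with overwhelming probability. With probability $1-o(1)$, every neuron also has a successful probe in the sense of Lemma 5, for each choice of $f$. On these events the rest of the argument is deterministic.

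1. Among $N^{K^2+1}$ probes at level $D+1$, find two consecutive grid points with opposite labels. Bisect between them and measure the normal. Carry this transversal back to $x_*$, and from there along all probes at level $D$.

2. Run the search at level $D$. Carry each direction found back along its probe to $x_*$. To do so, at each grid point test the current direction with offsets $t$ on a mesh of size $\kappa/10$, and replace it by the guess of an accepted test. By Lemmas 2 and 4, some test is accepted, and every accepted test concerns the same neuron. After nearly parallel duplicates are removed, we have a frame at $x_*$.

3. Recover the output layer by Lemma 6.

4. For $m=D-1,\dots,1$, use Lemma 7 to carry the frame from $x_*$ along the probes at level $m$. Run the search with $f=Y_1/\lambda$, and recover layer $m+1$ by Lemma 8. Each layer is recovered exactly, so no error is passed to the next stage.

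5. For $m=0$ the map $Y=h^1$ is affine. Its value and gradient at $x_*$ give $W^1$ and $b^1$ after rounding.

There are $O(D)$ stages. Each takes polynomial time and queries the original classifier directly, so their costs add. ∎

## 7 Discussion

The boundary of a chaotic network passes within $O(\lambda^{-D}\log N)$ of every typical input, as Section 3 shows. Yet it reveals the whole network in polynomial time. Both facts come from $\chi_1>1$. The stretch that tangles the boundary also orders the layers by speed, and lets a deep neuron be saturated while earlier layers hardly move.

The theorem is asymptotic and not a practical attack. Its running time exponent is large and depends on $(\sigma_w,\sigma_b)$, and we have not optimized the exponent $1/300$. The queried inputs carry polynomially many bits, and the finite precision of the weights is used to remove errors between layers. We do not treat real weights, the ordered phase, or learning from random examples. In particular, the theorem is compatible with the hardness results of [2], which concern sign activations and a learner who cannot choose the inputs.

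# Supplementary Material

In probabilistic arguments we expose the layers in order. Each estimate concerns one layer acting on vectors determined by earlier layers. Rounding changes $W^lu$ by at most $N^{-9}|u|$ and each bias by at most $N^{-10}$. This is far below every tolerance in these estimates, so we treat the current layer as Gaussian. We write $\odot$ for the coordinatewise product.

## A Derivation of the local geometry

### A.1 Proof of Lemma 1

Given the earlier layers, the $h^l_i$ are independent centered Gaussians of variance $q^l=\sigma_w^2|x^{l-1}|^2/N+\sigma_b^2$. Since $0<h\phi\phi'<\phi^2$ for $h\ne0$, we have $0<\mathcal V'(q^*)<1$. With overwhelming probability, $|q^1-q^*|$ and all $|q^{l+1}-\mathcal V(q^l)|$ are at most $N^{-2/5}$. Hence $|q^l-q^*|\le N^{-1/3}$ for all $l$. The bound on $|h_\nu|$ follows.

If $(h,w)$ is a centered Gaussian pair, then $\mathbb E[w^2\mid h]$ is nondecreasing in $|h|$, while $\phi'(h)^2$ is decreasing in $|h|$. So $\mathbb E\,\phi'(h)^2w^2\le\mathbb E\,\phi'(h)^2\,\mathbb E w^2$. Fix $\delta\in(0,1]$ and a vector $u$ determined by the earlier layers. By Bernstein's inequality,
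$$|\phi'(h^l)\odot W^lu|\le\lambda(1+\delta/D)|u|,\tag{1}$$
except with probability $\exp(-c_\delta N/D^4)$. A fixed vector therefore grows by at most $e\lambda^{l-j}$ from layer $j$ to layer $l$.

Split the coordinates into $O(D^4)$ blocks of size at most $c'N/D^4$, with $c'$ small. Take a union bound over a $\frac12$-net of the unit sphere of each block. The Jacobian has norm at most $2e\lambda^{l-j}$ on each block, so Cauchy–Schwarz gives
$$\|\partial x^l/\partial x^j\|\le CD^2\lambda^{l-j}.\tag{2}$$
This proves (G1).

Put $B_l=\partial x^l/\partial x^0$. A neuron $\nu$ of layer $l$, with weight row $W_\nu$, has $a_\nu=B_{l-1}^TW_\nu$. Gaussian concentration gives
$$|a_\nu|=N^{-1/2}\big(\sigma_w\|B_{l-1}\|_F+O(\|B_{l-1}\|\log N)\big).\tag{3}$$
Moreover $\|B_l\|_F^2=\sum_\nu\phi'(h_\nu)^2|a_\nu|^2$, and the layer average of $\sigma_w^2\phi'(h_\nu)^2$ is $\chi_1+O(N^{-1/3})$. By induction, $\|B_l\|_F=\sqrt N\lambda^l(1+O(lN^{-1/3}))$. This gives the lengths in (G3).

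Finally, let $\mu\neq\nu$ with $l(\mu)\le l(\nu)=l$. Then $a_\nu\cdot a_\mu=W_\nu\cdot B_{l-1}a_\mu$. If $l(\mu)<l$, then also $\partial h_\nu/\partial x_\mu=W_\nu\cdot\partial x^{l-1}/\partial x_\mu$. In both cases $W_\nu$ is independent of the vector it multiplies. Gaussian tails and (2) give (G2) and the rest of (G3). ∎

### A.2 Proof of Lemma 2

At a typical point, replacing $f$ by $R_I$ changes each derivative in (G2) by a fraction $O(J\vartheta)$ of its bound. So it suffices to prove the complex version, allowing a constant factor in (G2). We also replace $\kappa$ by $\kappa/2$.

Let $p_\nu=a_\nu\cdot u$ and $d_\nu=h_\nu(y+u)-h_\nu(y)$. Let
$$\rho_\nu=\phi(h_\nu+d_\nu)-\phi(h_\nu)-\phi'(h_\nu)d_\nu$$
be the nonlinear remainder of neuron $\nu$. With all derivatives taken at $y$, we have the exact identity
$$d^l=p^l+\sum_{1\le j<l}\frac{\partial h^l}{\partial x^j}\rho^j .\tag{4}$$
The neurons of $I$ contribute no remainder, since they do not feed $R_I$. By (G1), $|p^l|\le CLS\lambda^{l-m}$.

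Put $\xi=N^{-7/20}$. We show by induction on $l$ that
$$\max_{l(\nu)=l}|d_\nu-p_\nu|\le\xi,\qquad|d^l|\le C_1DL^2S\lambda^{l-m}.$$
The second bound is needed only for $l\le m$.

In the earlier layers, $h_\mu+d_\mu$ stays at a constant distance from the poles. Therefore
$$|\rho_\mu|\le C\min(|d_\mu|,|d_\mu|^2)\le2C(|p_\mu|+\xi|d_\mu|).$$
The last step holds because either $|d_\mu|\le2\xi$ or $|d_\mu|\le2|p_\mu|$. Since $\xi DL\to0$, we get $|\rho^j|\le CLS\lambda^{j-m}$ with $C$ independent of $C_1$. Then (4) and (G1) give the second bound.

For the first bound, use (G2) and $\sum_\mu|\rho_\mu|\le C|d^j|^2$, where the sum runs over layer $j$. This gives
$$|d_\nu-p_\nu|\le C\vartheta D^2L^4S^2=CD^{12}N^{-2/5}\log^6N\le\xi .$$
This closes the induction, which also establishes holomorphy.

The hypothesis, with $\kappa/2$, persists on a ball of radius $c/L$ about $u$. Cauchy's estimate on that ball bounds the change of each gradient by $CL\xi\le N^{-1/3}$. ∎

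### A.3 Measuring the boundary

Bisection finds a point $y$ within $r^2$ of the boundary. By Lemma 2 and Cauchy's estimate,
$$f(y+ru)=r\,\nabla f\cdot u+O(Nr^2)\qquad\text{for }|u|\le4 .$$
So labels give the sign of $\nabla f\cdot u$ unless this number is $O(Nr)$.

Queries with $u=e_j\pm e_{j'}$ compare the moduli of two partial derivatives. They locate a nearly largest one, $j_*$, and $u=e_{j_*}$ gives its sign. Bisection over $u=e_j-te_{j_*}$ with $|t|\le2$ then gives all the ratios. This determines the unit normal to within $N^Cr$.

## B Derivation of the search for neurons

Whenever Lemma 3 or 4 applies, the proofs below show that $G$ is holomorphic and bounded on the unit disc. Finite differences with step $N^{-A}$, for a large constant $A$, then give its two Taylor coefficients to within $3^{-k}$. Samples of accuracy $\exp(-\log^3N)$ suffice for this. An error of $3^{-k}$ affects none of the conclusions.

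### B.1 Proof of Lemma 3

This is Darboux's method of estimating Taylor coefficients from the nearest singularities. Write $h=h_i$ and $\beta=\beta_i$, so that $N^{-6}\le|\beta|\le N^{-1/3}$.

By Rouché's theorem, $s\mapsto R(y(z)+sn)$ has a unique zero $s_0(z)$, and $|s_0|\le S/7$. At the point $y(z)+s_0(z)n$, define
$$\eta=h,\qquad \gamma=n\cdot\nabla R,\qquad G_0=\nabla R/\gamma .$$
These are bounded holomorphic functions of $z$, and $|\gamma-1|\le\frac14$. Since $|\eta-z|\le\epsilon$, the function $\phi(\eta)$ has exactly two poles $z_+,\bar z_+$ in $|z|\le3$. They satisfy $|z_+-\mathrm i\pi/2|\le\epsilon$, and $\eta'=1+O(\epsilon)$ on this disc.

Let $\Omega$ be the disc $|z|\le3$ with discs of radius $1/k$ about the two poles removed. Cauchy's estimate in $s$ gives $|\partial_sh|+|\partial_s\nabla R|\le C/S$ for $|s|\le S/2$. Hence $|\phi(h)|\le Ck$ when $z\in\Omega$ and $|s-s_0|\le1$. By Rouché's theorem, $f=R+\beta\phi(h)$ has a unique zero $s(z)$ in this range, and $|s-s_0|\le Ck|\beta|$. It is holomorphic in $z$, and for real $z$ it is the zero used to define $G$.

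At this zero we have $\nabla f=\nabla R+\beta\phi'(h)\nabla h$ and $n\cdot\nabla h=\partial_sh=O(1/S)$. So on $\Omega$,
$$G=G_0+\beta\,\frac{\phi'(\eta)}{\gamma}\,a+O\big(|\beta|k^2(\epsilon'+1/S)\big).\tag{5}$$
When $G=\nabla f(y(z))$, the same formula holds directly, with $\eta=h(y(z))$, $\gamma=1$ and $G_0=\nabla R(y(z))$.

For $j\in\{k,k+1\}$, integrate $G(z)z^{-j-1}$ over $\partial\Omega$. The outer circle contributes $O(3^{-k})$. On the small circles $G_0$ integrates to zero, and $\phi'(\eta)$ has a double pole with leading term $-[\eta'(z_+)(z-z_+)]^{-2}$. The $j$th coefficient is therefore
$$\beta\tau_ja+O\big(|\beta|k|z_+|^{-k}(\epsilon'+1/S)+3^{-k}\big),\qquad \tau_j=2j\operatorname{Re}(Az_+^{-j})+O(|z_+|^{-k}).$$
Here $\tau_j$ is real, and $A$ is independent of $j$ with $c\le|A|\le C$.

The argument of $z_+$ is close to $\pi/2$, so $\max(|\tau_k|,|\tau_{k+1}|)\ge ck|z_+|^{-k}$. For large $C_0$ we also have $3^{-k}\le|\beta||z_+|^{-k}/S$. Both conclusions follow. ∎

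### B.2 Proof of Lemma 4

By (G3), $S|a_\nu\cdot n|=o(1)$ for all $\nu$ in layers up to $m$. So sliding along $n$ does not affect the condition on poles in Lemma 2. The linear prediction for neuron $\nu$ along the line is $h_0+wz$, where $h_0=h_\nu(x)+tw$ and $w=a_\nu\cdot v$ are real.

Suppose that all these predictions stay at distance at least $\kappa$ from the poles for $|z|\le\frac\pi2(1+\kappa)$. By Lemma 2 with $I=\emptyset$ and Rouché's theorem, $G$ is holomorphic and bounded on this disc. The score is then at most $C[\frac\pi2(1+\kappa)]^{-k}$, and the line is rejected.

Otherwise, some neuron satisfies
$$\sqrt{h_0^2+\pi^2/4}\le\kappa+\tfrac\pi2(1+\kappa)|w| .$$
Since $|w|\le1+o(1)$, this forces $|w|\ge1-2\kappa$ and $|h_0|\le C\sqrt\kappa$. We take $\kappa$ so small that $1-2\kappa>1/\lambda$, which is possible because the network is chaotic. The neuron then lies in layer $m$. Call it $i$, and flip its sign if necessary so that $w>0$.

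Now $|v-\hat a_i|\le C\sqrt\kappa$. By (G3), every other neuron has $|a_\nu\cdot v|\le C\sqrt\kappa$, and so stays away from the poles for $|z|\le4$. Lemma 2 with $I=\{i\}$ supplies the hypotheses of Lemma 3, with $a=a_i$, $\epsilon=C\sqrt\kappa$ and $\epsilon'=N^{-1/3}$. This proves (a).

Under the assumptions of (b), the same argument gives $\epsilon\le0.3\kappa+o(1)$. The score is then at least $N^{-7}[\frac\pi2(1+\frac\kappa4)]^{-k}$. This exceeds twice the threshold when $C_0$ is large. ∎

### B.3 Proof of Lemma 5

Fix $m$, $i$ and $f$. Use the complex net
$$\mathcal T=\{\theta\in N^{-2}(\mathbb Z+\mathrm i\mathbb Z):\ |\operatorname{Re}\theta|\le\delta,\ |\operatorname{Im}\theta|\le5/\Lambda\},$$
which has at most $N^4$ points. Call a layer *safe* if $|\operatorname{Im}h_\nu|\le\frac12$ on $\mathcal T$ for all its neurons $\nu\ne i$. We omit coordinate $i$ from $x^m$.

**Propagation through safe layers.** Let $\Delta_l=\max_{\theta\in\mathcal T}|x^l(\theta)-x^l(0)|/\sqrt N$. A secant between two net points $\theta,\theta'$ evolves as $u^l=\psi^l\odot W^lu^{l-1}$, where $\psi^l$ is an average of values of $\phi'$. So does any tangent vector at a net point, with $\theta'=\theta$. In a safe layer, coordinatewise,
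$$|\psi^l-\phi'(h^l(0))|\le CM^l,\qquad M^l=\min\big(1,\ |h^l(\theta)-h^l(0)|+|h^l(\theta')-h^l(0)|\big).$$
By Cauchy–Schwarz for the mean and Bernstein's inequality for the deviation,
$$|M^l\odot W^lu|\le C(\Delta_{l-1}+\delta/D)|u|,$$
except with probability $\exp(-c_\delta N/D^4)$.

Combine this with (1) at $x_*$, first for the secants from $0$ to $\theta$. For small $\delta$, induction gives $\Delta_l\le C\delta\lambda^{l-m}$. Hence $\sum_l\Delta_l\le C\delta$, and $|u^l|\le2\lambda^{l-j}|u^j|$. If $\bar u^l$ evolves by the Jacobians at $x_*$, the same two estimates give
$$|u^l-\bar u^l|\le C\lambda^l\big(|u^0-\bar u^0|+\delta|u^0|\big).\tag{6}$$
These constants $C$ do not depend on $\delta$ or $K$.

It follows that, outside an event of superpolynomially small probability, safety of all layers up to $m$ implies the following at every net point. Statements about $f$ and $R=R_{\{i\}}$ apply when $m\le D$.

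- The block argument of A.1 gives (2). Hence (G1) and (G2) hold, with $R$ as the output. Also $|R|\le\log N$.
- We have $|a_i(\theta)-a_i(0)|\le C\delta$ and $|\nabla R(\theta)-\nabla f(0)|\le C\delta$. Indeed, applying (6) to the $N$ coordinate vectors bounds the change of each Jacobian $B_l$ by $C\delta\sqrt N\lambda^l$ in Frobenius norm. Now apply the concentration estimate (3) to this change.
- We have $|a_\nu(\theta)\cdot\nabla f(\theta_0)|\le N^{-1/3}$ for every real grid point $\theta_0$ and every $\nu$ in layers up to $m$. Indeed, given these layers, this quantity is Gaussian in $\beta$ with standard deviation at most $CL^2/\sqrt N$.

**The rare event.** Let $\bar u^l=\partial_\theta x^l(0)$, and let $w=W_i\cdot\bar u^{m-1}$ be the velocity of neuron $i$. Define $\mathcal P=\{\Lambda\le w\le\Lambda+1\}$. Given the network and a typical $x_*$, the variable $w$ is Gaussian with variance $1+o(1)$. So
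$$\mathbb P_g(\mathcal P)=N^{-K^2/2+o(1)}.$$

By A.1 and concentration in $g$, we have $\sigma_w|\bar u^{m-1}|=(1+o(1))\sqrt N$ with overwhelming probability. On that event, $\mathcal P$ also has probability $N^{-K^2/2+o(1)}$ over the row $W_i$ alone.

Suppose the propagation estimates hold before layer $l$. Comparing $\theta$ with $\operatorname{Re}\theta$ shows that each $\operatorname{Im}h_\nu(\theta)$ in layer $l$ is Gaussian with standard deviation at most $C/\Lambda$. So the probability that some such layer $l\le m$ is the first unsafe one is at most $N^{6-cK^2}$. This event does not involve $W_i$. Its intersection with $\mathcal P$ therefore has probability at most $N^{7-cK^2-K^2/2}$.

For each difference quotient $u^l=(x^l(\theta)-x^l(\theta'))/(\theta-\theta')$, equation (6) shows that $W_i\cdot(u^{m-1}-\bar u^{m-1})$ is Gaussian with standard deviation at most $C\delta$. So, except with probability $N^{9-2K^2}$,
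$$h_i(\theta)-h_i(\theta')=(\theta-\theta')\big(w+O(\delta\Lambda)\big)\quad\text{for all }\theta,\theta'\in\mathcal T.\tag{7}$$

Let $\mathcal B$ be the event that safety, (7), typicality of a grid point, or one of the listed properties fails. For large $K$ we have shown that $\mathbb P(\mathcal P\cap\mathcal B)\le N^{-K^2/2-10}$. By Markov's inequality,
$$\mathbb P_g(\mathcal P\cap\mathcal B)\le N^{-K^2/2-1},$$
except with probability $N^{-9}$ over the network and $x_*$. A union bound covers all $m,i,f$, and gives $\mathbb P_g(\mathcal P\setminus\mathcal B)\ge N^{-K^2}$ for each.

**Conclusion.** With probability $1-o(1)$, all neurons satisfy $|h_\nu(x_*)|\le C\sqrt{\log N}$. On $\mathcal P\setminus\mathcal B$, with $K\del$ta large, (7) shows that $h_i$ changes sign within $|\theta|\le\delta/2$. At an adjacent grid point $\theta_0$ we have $h_i=o(1)$. By (7) again, $|h_i-z|\le C\delta$ at the net points $\theta_0+z/\Lambda$ with $|z|\le5$.

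Every point $y(z)+sn$ of Lemma 3 differs from a net point by $u=sn+O(1/N)$. By the third listed property,
$$|a_\nu\cdot u|\le CSLN^{-1/4}=o(1).$$
The complex version of Lemma 2 therefore extends our estimates to all these points, with an additional error $o(1)$. The second listed property, at $\theta$ and at $\theta_0$, gives the two required gradient bounds. ∎

## C Derivation of activities from labels

We use the following form of Lagrange interpolation. Let $F$ be holomorphic and bounded by $M$ on the unit disc. Suppose it is known to within $\xi$ at $d+1$ equally spaced points of $[r,2r]$. If $2r\le r'\le\frac12$, the interpolant has error at most
$$M(Cr')^d+\xi\,(Cr'/r)^d\qquad\text{on }|z|\le r'.\tag{8}$$
To see this, compare with the Taylor polynomial of $F$. The moduli of the Lagrange basis polynomials sum to at most $(4er'/r)^d$ on this disc.

### C.1 Locating the sheets of the boundary

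Work at level $D$. For $|I|\le2J$ and signs $\tau\in\{\pm1\}^I$, define the *sheet* $s_\tau$ as the real solution of
$$R_I(x'+sn)+\sum_{i\in I}\tau_i\beta_i=0,\qquad |s|\le S .$$
Suppose for now that each $v_i$ is close to $+\hat a_i$. Put $v=\sum_{i\in I}\tau_iv_i$ and $T=J\log^2N$.

By (G3), $\tau_ia_i\cdot v=1+o(1)$ for $i\in I$. All other neurons, including the output, have $|a_\nu\cdot v|\le CJN^{-1/21}$. Moreover $JN^{-1/21}T\log N\to0$ and $JT\log N=o(S)$. So Lemma 2 applies for complex $|t|\le T\log N$ and $|s|\le S$. By Rouché's theorem,
$$R_I(x'+tv+sn)+\sum_{i\in I}\tau_i\beta_i=0$$
has a unique solution $s_\tau(t)$. It is holomorphic in $t$ and bounded by $2\log N$.

For real $t\in[T,2T]$, each $i\in I$ has $\tau_ih_i\ge T/2$. So the true boundary lies within $O(e^{-T})$ of $s_\tau(t)$, and bisection measures it. Apply (8) with $r=1/\log N$, $r'=2r$ and $d=\lfloor cT\rfloor$. This gives $s_\tau=s_\tau(0)$ to within $e^{-cT}$.

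For $I=\{i\}$, the two sheets obtained from $\pm v_i$ differ by $2\beta_i(1+o(1))$. Their order tells us the orientation of $v_i$, which justifies our supposition. Their difference estimates $\beta_i$.

### C.2 Calibration and proof of Lemma 6

Choose a reference neuron $r$ whose estimated weight is in $[\frac12,1]N^{-1/2}$. Choose $J-1$ load neurons whose estimated weights are at least $4N^{-1/2}$. With overwhelming probability, there are at least $cN$ neurons of each kind.

Let $I$ contain these $J$ neurons and at most one more. Put $P(s)=R_I(x'+sn)/\beta_r$. We show how to compute $P$ on $|s|\le3\log N$.

Flip the loads one after another from $+$ to $-$, which gives $J$ sign patterns. For pattern $j$, let $s_j^\pm$ be the sheets with $\tau_r=\pm1$. By the definition of a sheet,
$$P(s_j^-)-P(s_j^+)=2\quad(1\le j\le J),\qquad P(s_\tau)+P(s_{-\tau})=0,\tag{9}$$
where $\tau$ is any one pattern. Let $Q$ be the polynomial of degree at most $J$ that satisfies these $J+1$ equations at the measured sheets.

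The intervals $[s_j^+,s_j^-]$ have lengths and mutual gaps at least $\frac12N^{-1/2}$. All the sheets lie in one interval of length $CJN^{-1/2}\log N$. Let $P_J$ be the Taylor polynomial of degree $J$ of $P$ about a point of that interval. Since $|P|\le N$ on $|s|\le S$, the polynomial $P_J$ satisfies the equations for $Q$ with error at most
$$\xi=N\Big(\frac{CJ\log N}{S\sqrt N}\Big)^{J+1}.$$
This bound absorbs the measurement errors, because $T\gg J\log N$.

By the mean value theorem, $|(Q-P_J)'|\le C\xi\sqrt N$ at one point of each of the $J$ intervals. This derivative has degree less than $J$. Lagrange's formula therefore bounds it by $J\xi(C\sqrt N\log N)^J$ on $|s|\le3\log N$. The last equation of (9) controls the constant of integration. Adding the Taylor remainder, we find
$$|Q-P|\le N^3\big(CJ\log^2N/S\big)^J\le e^{-2J}\qquad\text{on }|s|\le3\log N .$$
The same argument with $\xi=0$ shows that the system defining $Q$ is nonsingular.

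Thus we know $R_I(x')/\beta_r=P(0)$. For $i\in I$ we also know $\beta_i/\beta_r$, since it is half the change in $P$ between two sheets that differ only in $\tau_i$.

Given any neuron $i$, choose a reference and loads forming a set $I$ that avoids $i$. Run the calibration for both $I$ and $I\cup\{i\}$. Then
$$x_i^D(x')=\frac{R_I(x')-R_{I\cup\{i\}}(x')}{\beta_i}$$
is known to within $N^Ce^{-2J}$.

These activities and $R_I(x')$ also give $\beta_0/\beta_r$. All the ratios $\beta_i/\beta_r$ and $\beta_0/\beta_r$ are rational with denominators at most $N^p$, so continued fractions recover them exactly. ∎

## D Derivation of the peeling steps

### D.1 Proof of Lemma 7

Consider real points within distance $2N^{-D}$ of $x$ at level $m$. They lie within distance $1$ of $x$ at level $D$, and all their preactivations have modulus at most $2\log N$. At such a point, read $x^D$ by Lemma 6 and invert the known layers:
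$$h^l=\operatorname{artanh}x^l,\qquad x^{l-1}=(W^l)^{-1}(h^l-b^l).$$
Each layer multiplies the error by at most $N^C$. So we know $Y$ at these points to within $N^{CD}e^{-J}$.

By Lemma 2, $Y$ is holomorphic and bounded by $N$ on the complex unit ball about $x$ at level $m$. Apply (8) along a line through $x$, with $r=N^{-D}$, with $r'$ a small constant, and with $d=\lceil CD\log^3N\rceil$. Since $D^2\log^4N=o(J)$, the error is at most $\exp(-3D\log^3N)$. Finite differences give $\nabla Y$ to the stated accuracy.

The chain rule through the known layers now gives the gradients of the neurons of layer $D$, and the direction of the output gradient. It multiplies the errors by at most $N^{CD}$, so the result is a frame. ∎

### D.2 Proof of Lemma 8

Take an accepted test at a grid point $x$, with guess $v$, and let $i$ be its neuron. By Lemma 4, $|h_i(x)|\le1$ and $v$ is within $N^{-1/21}$ of $\pm\hat a_i$. Apply Lemma 2 with $I=\{i\}$ to each coordinate of $Y$. For complex $|t|\le N^{1/25}$ we get
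$$Y(x+tv)=w_i\,\phi(\eta(t))+E(t),\qquad\eta(t)=h_i(x+tv).$$
Here $w_i$ is column $i$ of $W^{m+1}$. The functions $E$ and $\eta$ are holomorphic, with $|E|\le N$ and $\eta'=\pm1+o(1)$.

Let $d$ be a large constant. Below, the exponent $C$ in $N^C$ does not depend on $d$.

**Directions of the columns.** The Taylor coefficients of $E$ of order at least $d$ are $O(N^{1-d/25})$. Since $\phi$ is not a polynomial, compactness gives constants $d'$ and $c_d>0$ with the following property. For every $|h|\le1$, some Taylor coefficient of $\phi(h\pm t)$ of order between $d$ and $d'$ has modulus at least $c_d$. The same holds for $\phi(\eta(t))$, with $c_d/2$.

So the longest of these coefficients of $Y(x+tv)$ gives $\pm\hat w_i$ to within $N^{C-d/25}$. Different columns make angles at least $N^{-4}$, so we can remove duplicates. Fix the order and signs of the neurons to match the vectors obtained. We then know the matrix $U=(\hat w_1,\dots,\hat w_N)$ and its inverse to within $N^{C-d/25}$.

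**Lengths and biases.** On the line belonging to neuron $i$, consider
$$\zeta(t)=\big(U^{-1}Y(x+tv)\big)_i=\alpha\,\phi(\eta(t))+\alpha_0,\qquad\alpha=|w_i|,\quad\alpha_0=(U^{-1}b^{m+1})_i .$$
We know $\zeta$ and $\zeta'$ on $[0,c]$ to within $N^{C-d/25}$. The identity $\phi'=1-\phi^2$ gives
$$\zeta^2=(\alpha^2-\alpha_0^2)+2\alpha_0\zeta-\frac{\alpha}{\eta'}\,\zeta' .$$
On $[0,c]$, the function $\alpha/\eta'$ is within $CN^{-d/25}$ of a polynomial of degree $d$. We therefore regress $\zeta^2$ on the functions $1$, $\zeta$ and $t^j\zeta'$ for $0\le j\le d$, using $N$ equally spaced points.

The functions $1$, $\phi(h\pm t)$ and $t^j\phi'(h\pm t)$ are linearly independent. Indeed, a relation among them extends to the whole real line, and the limits $t\to\pm\infty$ remove its first two coefficients. By compactness, their Gram matrix is uniformly nonsingular for $|h|\le1$. It remains so when $h\pm t$ is replaced by $\eta(t)$. Since $\alpha=\sigma_w+o(1)$ and $|\alpha_0|\le N^C$, the regression amplifies errors by at most $C_dN^C$.

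The regression thus determines $\alpha_0$ and $\alpha$ to within $N^{C-d/25}$. Hence it determines $W^{m+1}$ and $b^{m+1}$ to the same accuracy, with a larger $C$. For $d$ large enough the error is below $N^{-p}/2$, and rounding recovers both exactly. ∎
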